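\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\title{Koopman Predictive Control with Order-Optimal Drift Dependence\\ for Unknown Stabilizable Lipschitz Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the regulation of an unknown nonlinear time-varying plant to a known equilibrium, using state measurements and an online-updated Koopman model. Input-to-state stability (ISS) with respect to a model error of size $\epsilon$ guarantees a regulation error of order $\epsilon$, however slowly the plant changes. We design a controller that keeps this guarantee for uniformly bounded and stabilizable lifted models and improves on it in the mean. Suppose that the frozen-time plants are Lipschitz and exponentially stabilizable with known constants, and that the drift per step and the disturbance are at most $\delta\le\epsilon$. Then the long-run fraction of time with error above $y$ is $\mathcal O(\delta/y)$, and the root-mean-square error is $\mathcal O(\sqrt{\epsilon\delta})$. No parametrization, excitation or knowledge of $\delta$ is required. Once the Lipschitz and stabilizability constants exceed absolute thresholds, both orders are optimal among all causal controllers, including randomized ones. If the state domain is bounded and the plant is uniformly differentiable at an interior equilibrium, then under sufficiently slow drift the same controller is exponentially ISS with respect to the disturbance alone. The constant in the frequency bound is exponential in the state and input dimensions, and exponential growth in the number of inputs is shown to be unavoidable.
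\end{abstract}

\noindent\textit{Key words:} Koopman operator; Nonlinear time-varying system; Input-to-state stability; Adaptive control; Fundamental limits.

\section{Introduction}

Koopman methods approximate a nonlinear plant by a linear model in a lifted space, so that model predictive control (MPC) reduces to convex optimization~\cite{korda}. When the plant varies in time, the lifted model can be refitted online~\cite{hao}. Zhang, Ren, Duan, Sun and Chen~\cite{source} combine a deep Koopman model, updated on a sliding window, with an MPC whose terminal cost comes from a semidefinite program (SDP) of the type introduced in~\cite{kothare}. Their main result, \cite[Theorem~2]{source}, states that the closed loop is ISS with respect to the Koopman approximation error. It assumes a margin condition along the trajectory, and it counts the jumps caused by model updates as part of the error. Since a finite dictionary generally leaves an error that does not vanish, such an estimate does not give convergence even for a plant that has stopped changing.

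Several recent works address parts of this difficulty. Asymptotic or exponential stability of Koopman MPC is proved in~\cite{schimperna,higuchi} under proportional bounds on the model error. For adaptive Koopman control without excitation, \cite{lazar} proves ISS of the estimation error, but does not bound the closed-loop state. Stability under drift is obtained for linear plants in~\cite{miller,yu,bartos}, and regret bounds for model-based reinforcement learning under drift are given in~\cite{iten}. For nonlinear plants with large uncertainty, \cite{ho} bounds the number of steps at which a specification is violated, given a fixed true parameter and a robust control oracle. The closest result is due to K\"ohler~\cite{kohler}, whose adaptive MPC has a cumulative squared error that is linear in the disturbance energy and in the path length of the parameters. It requires a linear parametrization over a convex set, together with either open-loop stability or small uncertainty.

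This paper determines the achievable regulation error, up to constants, when the plant has no parametrization and the Koopman error need not be small. The contributions are as follows.
\begin{itemize}
\item First, we design a Koopman MPC with an online correction that is exponentially ISS with respect to the approximation error, provided the lifted models are uniformly bounded and stabilizable (Theorem~\ref{thm:main}(a)). The rank and margin conditions of~\cite{source} are not needed, and jumps between successive models do not enter the bound.
\item Second, for Lipschitz plants that are exponentially stabilizable at each frozen time, with known constants, we bound the time spent at each error level by the drift and the disturbance alone (Theorem~\ref{thm:main}(b)). When these are at most $\delta\le\epsilon$, the two bounds together reduce the guaranteed root-mean-square error from order $\epsilon$ to order $\sqrt{\epsilon\delta}$. On a bounded domain and under slow drift, uniform differentiability at an interior equilibrium removes the Koopman error from the ISS estimate altogether (Theorem~\ref{thm:smooth}).
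\item Third, we construct a random Lipschitz plant, with absolute constants, on which every causal controller incurs errors of the same orders (Theorem~\ref{thm:lower}). In the worst case, the approximation error sets the height of the excursions and the drift sets their frequency.
\end{itemize}

Compared with~\cite{kohler}, a bound linear in the path length is obtained here for a nonparametric class with large uncertainty and an unstable equilibrium, whenever the state is bounded. On the other hand, \cite{kohler} also treats output setpoints, measurement noise and soft state constraints, which we do not. Compared with~\cite{ho}, our count of violations allows persistent drift and holds at all accuracy levels at once. Compared with switching control of time-varying plants~\cite{bhmt,bht}, no family of candidate controllers is assumed.

Several ingredients have earlier origins. Discarding choices that have failed is the principle of unfalsified control~\cite{safonov}, and propagating losing states backwards is close to the parti-game algorithm~\cite{moore}. A resolution proportional to the size of the state is standard in quantized control~\cite{brockett}. Separating the periods in which the disturbance is small relative to the state follows~\cite{miller}. Lower bounds for Lipschitz uncertainty go back to~\cite{xie}, and bursting bounds for classes of estimators appear in~\cite{tsakalis}. To our knowledge, the level-by-level bound under drift and its matching converse are new.

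Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:learning} describes the online learning rule, and Section~\ref{sec:control} gives the controller and its guarantees. Section~\ref{sec:example} presents the worst-case example, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\textit{Notation.} Vector norms are Euclidean and matrix norms are induced. For a state--input pair, $\|(x,u)\|:=\max\{\|x\|,\|u\|\}$. A number is \emph{dyadic} if it equals $2^l$ with $l\in\mathbb Z$. The first unit vector is $e_1$, and $\#$ denotes cardinality.

\section{Problem formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=f_k(x_k,u_k)+w_k,\qquad x_k\in\Omega\subseteq\R^n,\quad u_k\in\U\subseteq\R^m,
\end{equation}
where $0\in\Omega$, the set $\U$ is closed and convex with $0\in\U$, and the state is measured. The maps $f_k:\Omega\times\U\to\Omega$ and the disturbances $w_k$ are unknown. The disturbances are assumed to keep the state in $\Omega$, which may be all of $\R^n$. The controller does not use the splitting of the dynamics into $f_k$ and $w_k$, so the results hold for every splitting that satisfies the following assumption.

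\begin{assumption}[Plant]\label{as:plant}
There are known constants $L,\Gamma\ge1$ and $\sigma\in(0,1)$ such that every $f_k$ is $L$-Lipschitz and, for every $k$ and $x\in\Omega$, there are inputs $v_j\in\U$ for which the frozen-time trajectory $y_0=x$, $y_{j+1}=f_k(y_j,v_j)$ satisfies
\begin{equation}\label{eq:stab}
\|(y_j,v_j)\|\le\Gamma\sigma^j\|x\|,\qquad j\ge0.
\end{equation}
\end{assumption}

Condition~\eqref{eq:stab} is an exponential form of the cost controllability used in~\cite{schimperna}. The inputs $v_j$ are not known. Taking $x=0$ gives $f_k(0,0)=0$, and hence $\|f_k(z)\|\le L\|z\|$. For an interval $I$ of time indices, the drift and the disturbance are measured by
\[
\delta_k:=\sup_{z\in\Omega\times\U}\|f_{k+1}(z)-f_k(z)\|,\qquad V_I:=\sum_{k\in I}\delta_k,\qquad W_I(y):=\#\{k\in I:\|w_k\|>y\}.
\]

An arbitrary causal learner, for instance that of~\cite{source}, supplies lifted models $(A_\tau,B_\tau,g_\tau)$, where $\tau$ is the update index. Each lifting contains the state, so that $Cg_\tau(x)=x$ with $C=[I_n\ \ 0]$. If model $\tau$ is in service at step $k$, the Koopman approximation error is
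\begin{equation}\label{eq:res}
\epsilon_k:=g_\tau(x_{k+1})-A_\tau g_\tau(x_k)-B_\tau u_k.
\end{equation}

\begin{assumption}[Lifted models]\label{as:model}
There is $a\ge1$ such that $\|A_\tau\|\le a$, $\|B_\tau\|\le a$ and $\|g_\tau(x)\|\le a\|x\|$ for all $\tau$ and $x\in\Omega$. For all such $\tau$ and $x$, there are inputs $v_j\in\U$ for which $\hat g_0=g_\tau(x)$, $\hat g_{j+1}=A_\tau\hat g_j+B_\tau v_j$ satisfies $\|(C\hat g_j,v_j)\|\le\Gamma\sigma^j\|x\|$, with known $\Gamma\ge1$ and $\sigma\in(0,1)$.
\end{assumption}

When both assumptions are used, $\Gamma$ and $\sigma$ are enlarged to common values.

\begin{remark}\label{rem:source}
The stabilizability condition in Assumption~\ref{as:model} holds wherever the SDP of~\cite{source} returns an admissible feedback $K$ with terminal weight $P\preceq\bar pI$. Indeed, if the stage weights satisfy $Q\succeq\underline qI$ and $R\succeq\underline qI$ with $0<\underline q<\bar p$, the Lyapunov inequality for $P$ gives the condition with $v_j=K\hat g_j$, $\Gamma=a(\bar p/\underline q)^{1/2}$ and $\sigma=(1-\underline q/\bar p)^{1/2}$.

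The margin condition $\gamma-g_k^\top Pg_k\ge\mu_k\|\epsilon_k\|$ of \cite[Assumption~5]{source} is much more restrictive than it appears. That SDP minimizes $\gamma$ over $(\gamma,\overline P,Y)$, with $P=\gamma\overline P^{-1}$. If $t:=g_k^\top\overline P^{-1}g_k\in(0,1)$, then $(t\gamma,t\overline P,tY)$ is also feasible. For $g_k\neq0$ the optimum therefore has $g_k^\top Pg_k=\gamma$, and the margin condition forces $\mu_k\|\epsilon_k\|=0$.
\end{remark}

We have two objectives:
\begin{enumerate}
\item Design a controller that is ISS with respect to $\epsilon_k$ and whose mean error vanishes with the drift and the disturbance, even if $\epsilon_k$ does not.
\item Determine the best dependence on the drift that any controller can achieve.
\end{enumerate}

\section{Online learning from failed inputs}\label{sec:learning}

This section introduces the rule that corrects the Koopman controller. The rule records which inputs have failed to reduce the state and does not try to identify $f_k$.

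\subsection{Preliminaries}

Let $G:=3L\Gamma$, and let $H$ be the least positive integer with $\Gamma G^2\sigma^H\le1/4$. Define
\begin{equation}\label{eq:const}
b_i:=2\Gamma G^{i-1}\ \ (i=1,2,3),\qquad b:=b_3,\qquad \eta:=\tfrac14(3L)^{-H},\qquad M:=H\Big(1+\frac{2b}{\eta}\Big)^{n+m}.
\end{equation}
Note that $Lb_i+1\le G^i$.

The rule is called with a stage index $i\in\{2,3\}$, a scale $r>0$ and a dataset $\cS$, at a time when $r/2<\|x\|\le G^{i-1}r$. Its task is to reach $\|x\|\le r/2$ within $H$ steps. It works with normalized states $\xi=x/r$ and inputs $\nu=u/r$. The dataset consists of snapshots $(j,\xi',\nu')$ with $0\le j<H$. Each dataset is initially empty and is always used with the same $i$. For $j<H$ and $\|\xi\|\le b_i$, the set of \emph{allowed inputs} is
\begin{equation}\label{eq:allowed}
\cN_j(\xi):=\big\{\nu:\ r\nu\in\U,\ \|\nu\|\le b_i,\ \|(\xi,\nu)-(\xi',\nu')\|>\eta\ \text{ for all }(j,\xi',\nu')\in\cS\big\}.
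\end{equation}
We set $\cN_j(\xi):=\emptyset$ if $j=H$ or $\|\xi\|>b_i$.

\subsection{Update mechanisms}

Algorithm~\ref{alg:learn} uses two mechanisms. A snapshot is admitted only if it leads to a state outside the target at which no input is allowed. The dataset is discarded only if it forbids every first move. Thus no window length or forgetting factor has to be matched to the drift.

\begin{algorithm}[ht]
\caption{Online correction with stage index $i$, scale $r$ and dataset $\cS$}\label{alg:learn}
\begin{algorithmic}[1]
\State If $\cN_0(x/r)=\emptyset$ at the current state $x$, erase $\cS$.
\For{$j=0,\dots,H-1$}
\State Set $\xi=x/r$, choose any $\nu\in\cN_j(\xi)$, apply $u=r\nu$ and measure the new state $x$.
\State If $\|x\|\le r/2$, return \emph{success}.
\State If $\cN_{j+1}(x/r)=\emptyset$, add $(j,\xi,\nu)$ to $\cS$ and return \emph{failure}.
\EndFor
\end{algorithmic}
\end{algorithm}

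The algorithm is well defined, since $\nu=0$ is allowed after an erasure. The choice in line~3 is free and may be guided by the Koopman model. Snapshots with the same $j$ lie in a ball of radius $b$ and are more than $\eta$ apart. Comparing volumes gives $\#\cS\le M$ at all times.

\subsection{Failure analysis}

The next lemma limits the number of failures while the normalized dynamics stay almost constant, however misleading the earlier contents of the dataset are.

\begin{lemma}\label{lem:memory}
Let Assumption~\ref{as:plant} hold, and consider consecutive calls of Algorithm~\ref{alg:learn} on one dataset. Suppose there are $k_*$ and $\bar r>0$ such that, with $F(z):=f_{k_*}(\bar rz)/\bar r$, each call and its scale $r$ satisfy:
\begin{enumerate}
\item[(i)] for $\|z\|\le b$, one has $rz\in\Omega\times\U$ if and only if $\bar rz\in\Omega\times\U$;
\item[(ii)] $\|x_{k+1}/r-F(x_k/r,u_k/r)\|\le\eta$ at every step $k$ of the call.
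\end{enumerate}
Then at most $2M$ of these calls fail.
\end{lemma}

The proof is in Appendix~\ref{app:memory}.

\section{Controller design with stability guarantees}\label{sec:control}

\subsection{Controller design}

The controller works in \emph{rounds}. A round that starts at $x\ne0$ has as its \emph{scale} the dyadic $r$ with $r/2<\|x\|\le r$, and it aims to reach $\|x\|\le r/2$. It first tries the inputs given by the convex Koopman MPC problem
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{v_0,\dots,v_{H-1}\in\U}\quad&\sum_{j=0}^{H-1}\big(\hat g_j^\top Q\hat g_j+v_j^\top Rv_j\big)\\
\text{s.t.}\quad&\hat g_0=g_\tau(x),\qquad\hat g_{j+1}=A_\tau\hat g_j+B_\tau v_j,\\
&\|(C\hat g_j,v_j)\|\le\Gamma r\ \ (0\le j<H),\qquad\|C\hat g_H\|\le r/4,
\end{aligned}
\end{equation}
where $Q,R\succ0$. If these fail, it uses a dataset $\cS_r$ reserved for the scale $r$. If that also fails, it uses a dataset $\cS_*$ shared by all scales. Model updates enter service at the start of the next round. Algorithm~\ref{alg:control} gives the details.

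\begin{algorithm}[ht]
\caption{One round of the controller}\label{alg:control}
\begin{algorithmic}[1]
\State Put the latest lifted model into service.
\State If $x=0$, apply $u=0$ for one step and end the round. Such a round is \emph{idle} and has scale $0$.
\State Otherwise fix the scale $r$. The round ends in \emph{success} as soon as $\|x\|\le r/2$.
\State \emph{Stage 1.} If \eqref{eq:mpc} is feasible, apply its inputs in order until they run out or $\|x\|>b_1r$.
\State \emph{Stage 2.} If $\|x\|>Gr$, end in \emph{failure}. Otherwise call Algorithm~\ref{alg:learn} with $(2,r,\cS_r)$.
\State \emph{Stage 3.} If $\|x\|>G^2r$, end in \emph{failure}. Otherwise call Algorithm~\ref{alg:learn} with $(3,r,\cS_*)$.
\State If the round has not succeeded, end in \emph{failure}.
\end{algorithmic}
\end{algorithm}

The controller always returns an input in $\U$. Each round lasts between $1$ and $3H$ steps, and after a success the scale is at most half of its previous value. Every step $k$ of a round of scale $r>0$ satisfies
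\begin{equation}\label{eq:band}
r/2<\|x_k\|,\qquad\|(x_k,u_k)\|\le br.
\end{equation}

\subsection{Stability analysis}

Call a round of scale $r>0$ \emph{hard} if it does not succeed in Stage~1 or~2. Call it \emph{disturbed} if $\|w_k\|>\eta r/4$ at one of its steps. Let $h_I(r)$ and $d_I(r)$ be the numbers of hard and of disturbed rounds of scale $r$ contained in $I$.

\begin{lemma}\label{lem:hard}
Under Assumption~\ref{as:plant}, every finite interval $I$ and dyadic $r$ satisfy
\[
h_I(r)\le3M\Big(1+\frac{2V_I}{\eta r}+d_I(r)\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:hard}. For the main result, define
\[
\lambda:=2^{-1/(3H)},\quad\kappa_0:=72b^2Ha^{H+2},\quad c:=\frac{\eta}{32Lb^2},\quad\ell:=\lceil\log_2(8Lb^2)\rceil,\quad\kappa_1:=18HM\ell^2.
\]
Of these constants, only $\kappa_1$ depends on $n$ and $m$, and none depends on the lifted dimension.

\begin{theorem}\label{thm:main}
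Consider the plant~\eqref{eq:plant} under Algorithm~\ref{alg:control}.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:model} holds, then for all $k\ge0$,
\begin{equation}\label{eq:iss}
\|(x_k,u_k)\|\le\kappa_0\max\Big\{\lambda^k\|x_0\|,\ \max_{j<k}\lambda^{k-j}\|\epsilon_j\|\Big\}.
\end{equation}
\item[(b)] If Assumption~\ref{as:plant} holds, then for arbitrary lifted models, every finite interval $I$ and every dyadic $r$,
\begin{equation}\label{eq:occ}
\#\{k\in I:\ r/2<\|x_k\|\le r\}\le\kappa_1\Big(1+\frac{V_I}{cr}+W_I(cr)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\|g_\tau(x)\|\le a\|x\|$, part~(a) also bounds the lifted state. It therefore gives, for the present controller, the conclusion of \cite[Theorem~2]{source}. Part~(b) contains no approximation error.

\begin{remark}
The proof of~(a) uses stabilizability of the model only at the starting state of each round. Suppose that it holds only for $\|x\|\le R_0$, as is typical with bounded inputs. Induction over the rounds then gives \eqref{eq:iss} whenever $\kappa_0\max\{\|x_0\|,\sup_j\|\epsilon_j\|\}\le R_0$. Unlike the margin condition in Remark~\ref{rem:source}, this requirement admits a persistent nonzero error.
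\end{remark}

To state the consequences for the mean error, let
\[
\bar w:=\limsup_{k\to\infty}\|w_k\|,\qquad\bar\epsilon:=\limsup_{k\to\infty}\|\epsilon_k\|,\qquad\bar\delta:=\limsup_{T\to\infty}\frac{V_{[0,T)}}{T},
\]
and define $\Phi_p(\delta,\epsilon):=\int_0^\epsilon y^{p-1}\min\{1,\delta/y\}\,dy$. For $0<\delta\le\epsilon$, up to factors that depend only on $p$,
\begin{equation}\label{eq:phi}
\Phi_p(\delta,\epsilon)\asymp
\begin{cases}
\delta^p,&0<p<1,\\
\delta\,\big(1+\ln(\epsilon/\delta)\big),&p=1,\\
\delta\,\epsilon^{p-1},&p>1.
\end{cases}
\end{equation}

\begin{corollary}\label{cor:mean}
Let Assumption~\ref{as:plant} hold.
\begin{enumerate}
\item[(a)] If $\|x_k\|\le\bar x$ on a finite interval $I$, then, with $\kappa_2$ depending only on $(L,\Gamma,\sigma,n,m)$,
\[
\sum_{k\in I}\|(x_k,u_k)\|^2\le\kappa_2\Big(\bar x^2+\bar x\,V_I+\sum_{k\in I}\|w_k\|^2\Big).
\]
\item[(b)] If the state is bounded and $\sum_k\delta_k<\infty$, then $\limsup_k\|x_k\|\le\bar w/c$.
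\item[(c)] If Assumption~\ref{as:model} also holds and $\bar\epsilon<\infty$, then for every $p>0$, with $\kappa_3$ depending only on $(L,\Gamma,\sigma,n,m,a,p)$,
\begin{equation}\label{eq:moment}
\limsup_{T\to\infty}\frac1T\sum_{k<T}\|x_k\|^p\le\kappa_3\big(\bar w^p+\Phi_p(\bar\delta,\bar\epsilon)\big).
\end{equation}
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The state bound needed in (a) and (b) is automatic if $\Omega$ is bounded. It also follows from~\eqref{eq:iss} if Assumption~\ref{as:model} holds and the Koopman error is bounded, however large. In either case, finite total drift and $w_k\to0$ imply $x_k\to0$. For $p=2$, part~(c) gives a root-mean-square error of order $\bar w+\sqrt{\bar\epsilon\bar\delta}$.

The peak in~\eqref{eq:iss} still depends on the Koopman error. Regularity of the plant at a single point removes this dependence.

\begin{assumption}\label{as:smooth}
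The set $\Omega$ is bounded, the origin is interior to $\Omega\times\U$, and there are matrices $D_k$ such that $\sup_k\|f_k(z)-D_kz\|=o(\|z\|)$ as $z\to0$.
\end{assumption}

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:plant} and~\ref{as:smooth} hold. There are $\kappa_4,\beta>0$, depending only on $L,\Gamma,\sigma,\Omega,\U$ and the rate in Assumption~\ref{as:smooth}, such that for arbitrary lifted models Algorithm~\ref{alg:control} ensures
\begin{equation}\label{eq:exo}
\|(x_k,u_k)\|\le\kappa_4\max\Big\{\lambda^ke^{\beta V_{[0,k)}}\|x_0\|,\ \max_{j<k}\lambda^{k-j}e^{\beta V_{[j,k)}}\|w_j\|\Big\}.
\end{equation}
In particular, if $V_{[j,k)}\le V_0+\delta(k-j)$ for all $j\le k$ and $\lambda e^{\beta\delta}<1$, the closed loop is exponentially ISS with respect to $w$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Estimate~\eqref{eq:exo} is a nonlinear counterpart of the bounds for linear plants in~\cite{miller,yu}. The controller need not know whether Assumption~\ref{as:smooth} holds.

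\section{A worst-case example}\label{sec:example}

This section shows that the dependence on the drift cannot be improved. A \emph{causal controller} is any measurable rule that computes $u_k\in\U$ from the states up to time $k$ and the earlier inputs. It may use a random seed that is independent of the plant, and it may learn models of its own.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le\epsilon$, let $\Omega$ and $\U$ contain the closed balls of radius $\epsilon$ about the origin, and let $x_0=\epsilon e_1$. There is a random plant~\eqref{eq:plant}, with $w_k$ a fixed function of $f_k(x_k,u_k)$, that has the following properties.
\begin{enumerate}
\item[(a)] Every realization satisfies Assumption~\ref{as:plant} with $(L,\Gamma,\sigma)=(2^{23},4,1/2)$, and has $\delta_k\le\delta$ and $\|w_k\|\le\delta$. The model $g(x)=x$, $A=0$, $B=0$ satisfies Assumption~\ref{as:model} and has $\|\epsilon_k\|\le\epsilon$ for all inputs.
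\item[(b)] Under every causal controller, almost surely, for all $y\in(0,\epsilon]$,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac1T\#\{k<T:\|x_k\|\ge y\}\ge2^{-15}\min\Big\{1,\frac{2^m\delta}{y}\Big\}.
\end{equation}
\item[(c)] For every deterministic causal controller, some plant with the properties in~(a) gives~\eqref{eq:lower} with $w_k=0$ for all $k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its absolute constants have not been optimized. At error level $y$, the plant amplifies the state unless the input is close to a hidden value, which is renewed on a time scale of $y/\delta$ steps. Each wrong guess lifts the state to a higher level, where the same difficulty arises.

For plant classes whose constants $(L,\Gamma,\sigma)$ are at least those in~(a), the theorem has three consequences.

First, integrating~\eqref{eq:lower} against $py^{p-1}dy$ and using Fatou's lemma gives
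\[
\liminf_{T\to\infty}\frac1T\sum_{k<T}\|x_k\|^p\ge2^{-15}p\,\Phi_p(2^m\delta,\epsilon).
\]
Since $\bar w^p\le\delta^p\le p\,\Phi_p(\delta,\epsilon)$, the bound~\eqref{eq:moment} has the optimal order in $(\delta,\epsilon)$ in all three regimes of~\eqref{eq:phi}, including the logarithm at $p=1$. One controller attains all these orders simultaneously.

Second, the factor $2^m$ shows that the coefficient $\kappa_1/c$ of $V_I/r$ in~\eqref{eq:occ} must grow exponentially in $m$, whichever controller is used.

Third, taking $y=\epsilon$ gives $\limsup_k\|x_k\|=\epsilon$, however small $\delta$ is. Hence the linear dependence on the Koopman error in~\eqref{eq:iss} is optimal. For the same reason, no controller achieves~\eqref{eq:exo} uniformly over the class if the differentiability condition is dropped.

\section{Conclusion}\label{sec:conclusion}

This paper has strengthened the ISS guarantee for Koopman predictive control of unknown time-varying plants. For Lipschitz, uniformly stabilizable plants and uniformly bounded, stabilizable lifted models, the approximation error bounds the height of the excursions, while the drift and the disturbance bound their frequency. The resulting orders are optimal when the constants of the plant class are large enough. The results describe what feedback can achieve. The constants are large, the emptiness tests in Algorithm~\ref{alg:learn} are not claimed to be efficient, and no simulations are reported. Unknown equilibria and unknown values of $(L,\Gamma,\sigma)$ are left for future work.

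\appendix

\section{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

Every failure adds a snapshot, and $\#\cS\le M$. It therefore suffices to show that the calls contain at most one erasure.

Suppose that there are two successive erasures. Let $\cS$ be the dataset just before the second one, and evaluate all sets $\cN_j$ with this dataset. Its snapshots were stored after the first erasure, so their transitions satisfy~(ii). By~(i), the sets~\eqref{eq:allowed} do not depend on the scale of the call. They shrink as snapshots are added. Hence each $(j,\xi',\nu')\in\cS$ has an observed normalized successor $\xi^+$ with
\begin{equation}\label{eq:succ}
\|\xi^+\|>\tfrac12,\qquad\cN_{j+1}(\xi^+)=\emptyset,\qquad\|\xi^+-F(\xi',\nu')\|\le\eta.
\end{equation}

Let $\xi_0$ be the normalized state at the second erasure. Then $\cN_0(\xi_0)=\emptyset$ and $1/2<\|\xi_0\|\le G^{i-1}$. Apply~\eqref{eq:stab} to $f_{k_*}$ at the point $\bar r\xi_0\in\Omega$ and divide by $\bar r$. This gives $y_0=\xi_0$ and $y_{j+1}=F(y_j,v_j)$ with
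\[
\|(y_j,v_j)\|\le b_i/2,\qquad\|y_H\|\le1/4.
\]
By~(i), each $v_j$ satisfies the first two conditions in~\eqref{eq:allowed}.

We construct points $\xi_j$, $0\le j\le H$, such that
\begin{equation}\label{eq:chain}
\|\xi_j\|>\tfrac12,\qquad\cN_j(\xi_j)=\emptyset,\qquad\|\xi_j-y_j\|\le(3L)^j\eta.
\end{equation}
These conditions hold for $j=0$. Suppose that they hold for some $j<H$. Then $\|\xi_j\|\le b_i/2+1/4\le b_i$. Since $v_j\notin\cN_j(\xi_j)$, there is $(j,\xi',\nu')\in\cS$ with $\|(\xi',\nu')-(\xi_j,v_j)\|\le\eta$. Let $\xi_{j+1}$ be its successor. The map $F$ is $L$-Lipschitz, so~\eqref{eq:succ} gives
\[
\|\xi_{j+1}-y_{j+1}\|\le\eta+L\big(\eta+(3L)^j\eta\big)\le(3L)^{j+1}\eta,
\]
together with the other two conditions in~\eqref{eq:chain}. At $j=H$ we obtain $1/2<\|\xi_H\|\le1/4+(3L)^H\eta=1/2$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

In an undisturbed round of scale $r$, the state after a step of Stage~$i$ has norm at most $(Lb_i+1)r\le G^ir$. Such a round is therefore never ended by the tests at the start of Stages~2 and~3. If it is hard, it contains a failed call on $\cS_r$. If it fails, it also contains a failed call on $\cS_*$.

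We may assume $V_I<\infty$. Let $k_0=\min I$, and mark each $k\in I$ for which
\begin{equation}\label{eq:mark}
\Big\lfloor\frac{2V_{[k_0,k+1)}}{\eta r}\Big\rfloor>\Big\lfloor\frac{2V_{[k_0,k)}}{\eta r}\Big\rfloor.
\end{equation}
Also mark one step in each disturbed round of scale $r$ contained in $I$. The number $N$ of marks is at most $2V_I/(\eta r)+d_I(r)$. At most $N$ rounds contain a mark, and the unmarked steps form at most $N+1$ intervals.

Take one of these intervals, with first element $k_*$. Every $k$ in it has $V_{[k_*,k)}<\eta r/2$, so $f_k$ is uniformly within $\eta r/2$ of $f_{k_*}$. The rounds of scale $r$ contained in it are undisturbed. Their calls on $\cS_r$ are consecutive and satisfy the hypotheses of Lemma~\ref{lem:memory} with $\bar r=r$, because $\eta/2+\eta/4\le\eta$. At most $2M$ of these rounds are therefore hard. It follows that $h_I(r)\le N+2M(N+1)\le3M(N+1)$. \qed

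\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Number the rounds from $0$, and let $r_i$ be the scale of round $i$. Each round has at most $3H$ steps. If step $k$ lies in round $i$ and step $j$ lies in round $l<i$, it follows that
\begin{equation}\label{eq:clock}
2^{-i}\le2\lambda^k,\qquad2^{-(i-l-1)}\le4\lambda^{k-j}.
\end{equation}

\emph{Part (a).} Let $E_i$ be the largest $\|\epsilon_k\|$ in round $i$, and put $\kappa:=18bHa^{H+2}$. We claim that
\begin{equation}\label{eq:rec}
r_{i+1}\le\max\{r_i/2,\ \kappa E_i\}.
\end{equation}
Suppose first that $r_i>0$ and $Ha^HE_i\le r_i/4$. Problem~\eqref{eq:mpc} is feasible by Assumption~\ref{as:model}, since $\Gamma\sigma^H\le1/4$. If the round starts at time $t$, then~\eqref{eq:res} gives, during Stage~1,
\[
\|x_{t+j}-C\hat g_j\|\le\Big\|\sum_{l<j}A_\tau^{j-1-l}\epsilon_{t+l}\Big\|\le Ha^HE_i\le r_i/4.
\]
The state stays within $(\Gamma+1/4)r_i\le b_1r_i$ and reaches $\|x\|\le r_i/2$ after at most $H$ steps. Thus $r_{i+1}\le r_i/2$.

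In all other cases, including idle rounds, $r_i\le4Ha^HE_i$. By~\eqref{eq:res} and~\eqref{eq:band}, the round ends at a state of norm at most $2a^2br_i+E_i$. Hence $r_{i+1}\le4a^2br_i+2E_i\le\kappa E_i$, which proves~\eqref{eq:rec}.

For $k$ in round $i$, iterating~\eqref{eq:rec} gives
\[
\|(x_k,u_k)\|\le br_i\le b\max\Big\{2^{-i}r_0,\ \kappa\max_{l<i}2^{-(i-l-1)}E_l\Big\}.
\]
Now~\eqref{eq:iss} follows from~\eqref{eq:clock}, $r_0\le2\|x_0\|$ and $\kappa_0=4b\kappa$.

\emph{Part (b).} Put $Z:=1+V_I/(cr)+W_I(cr)$. Let $\mathcal D$ be the set of dyadic numbers in $(r/(8Lb^2),r]$, which has $\ell$ elements. Every $r''\in\mathcal D$ satisfies $\eta r''/4>cr$. Hence $d_I(r'')\le W_I(cr)$, and Lemma~\ref{lem:hard} gives
\begin{equation}\label{eq:hZ}
h_I(r'')\le3MZ,\qquad r''\in\mathcal D.
\end{equation}

By~\eqref{eq:band}, a step with $r/2<\|x_k\|\le r$ belongs to a round of scale $r'\in(r/(2b),r]$. There are at most $\ell$ such scales. Fix one of them, and count the rounds of scale $r'$ contained in $I$.

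The failed ones are hard. Between two successful ones there is a round of some scale $r''<r'$, possibly $0$, whose successor has scale at least $r'$. This intermediate round is not a success, and its last step $k$ satisfies
\[
r'/2<\|x_{k+1}\|\le Lbr''+\|w_k\|.
\]
Either $\|w_k\|>r'/4>cr$, or $r''>r'/(4Lb)$. In the second case $r''\in\mathcal D$ and the intermediate round is hard. Different consecutive pairs of successful rounds give different intermediate rounds. By~\eqref{eq:hZ}, the number of rounds of scale $r'$ contained in $I$ is therefore at most
\[
1+W_I(cr)+\sum_{r''\in\mathcal D}h_I(r'')\le4M\ell Z.
\]
At most two further rounds meet $I$ without being contained in it. The left side of~\eqref{eq:occ} is thus at most $3H(2+4M\ell^2Z)\le\kappa_1Z$. \qed

\section{Proof of Corollary~\ref{cor:mean}}\label{app:cor}

\emph{Part (a).} By~\eqref{eq:band}, $\|(x_k,u_k)\|\le2b\|x_k\|$. Multiply~\eqref{eq:occ} by $r^2$ and sum over dyadic $r<2\bar x$. The claim follows from
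\[
\sum_{r<2\bar x}r^2\le6\bar x^2,\qquad\sum_{r<2\bar x}r\le4\bar x,\qquad\sum_rr^2W_I(cr)\le\frac2{c^2}\sum_{k\in I}\|w_k\|^2.
\]

\emph{Part (b).} Let $\|x_k\|\le\bar x$ for all $k$, and let $y>\bar w/c$. The steps with $\|x_k\|>y$ are counted by~\eqref{eq:occ} for the finitely many dyadic $r\in(y,2\bar x)$. For each of these, $W_{[0,T)}(cr)$ is bounded in $T$. Hence
\begin{equation}\label{eq:tail}
\#\{k<T:\|x_k\|>y\}\le\frac{2\kappa_1}{cy}V_{[0,T)}+\mathcal O(1)\qquad(T\to\infty).
\end{equation}
If $\sum_k\delta_k<\infty$, the right side is bounded, which proves~(b).

\emph{Part (c).} By~\eqref{eq:iss}, the state is bounded and $\limsup_k\|x_k\|\le\kappa_0\bar\epsilon$. Write
\[
\frac1T\sum_{k<T}\|x_k\|^p=\int_0^{\bar x}py^{p-1}\,\frac{\#\{k<T:\|x_k\|>y\}}T\,dy.
\]
By the reverse Fatou lemma and~\eqref{eq:tail}, the upper limit is at most $(\bar w/c)^p+p\,\Phi_p(2\kappa_1\bar\delta/c,\kappa_0\bar\epsilon)$. The function $\Phi_p$ is nondecreasing in each argument and homogeneous of degree $p$, so~\eqref{eq:moment} follows. \qed

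\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Choose $r_*>0$ such that the ball of radius $br_*$ lies in $\Omega\times\U$ and $\|f_k(rz)/r-D_kz\|\le\eta/8$ for all $k$, $\|z\|\le b$ and $0<r\le r_*$. For these $k$, $z$ and $r$,
\begin{equation}\label{eq:scale}
\|f_k(rz)/r-f_k(r_*z)/r_*\|\le\eta/4.
\end{equation}
Since $\Omega$ is bounded, only a finite number $\ell_*$ of scales above $r_*$ can occur.

Consider a run of consecutive rounds, none idle or disturbed, which covers an interval $I$ with $V_I<\infty$. We first bound its number of failed rounds. Mark the steps satisfying~\eqref{eq:mark} with $r=r_*$, and mark one step in each hard round of scale above $r_*$. By Lemma~\ref{lem:hard}, the number $N$ of marks satisfies
\[
N+1\le(3M\ell_*+1)\Big(1+\frac{2V_I}{\eta r_*}\Big).
\]
Take an interval of unmarked steps, with first element $k_*$. Only hard rounds call on $\cS_*$, so the rounds inside this interval that do so have scales $r\le r_*$. These calls are consecutive and satisfy Lemma~\ref{lem:memory}(i) with $\bar r=r_*$. They also satisfy~(ii): the disturbance contributes at most $\eta/4$, the change of scale at most $\eta/4$ by~\eqref{eq:scale}, and the drift at most $\eta/2$. As noted in Appendix~\ref{app:hard}, every failed undisturbed round contains a failed call on $\cS_*$. The run therefore has at most $N+2M(N+1)\le\kappa'(1+V_I)$ failed rounds, for a constant $\kappa'$ depending only on $M,\ell_*,\eta,r_*$.

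A successful round multiplies the scale by at most $1/2$, and a failed undisturbed round by at most $2G^3$. With $\beta:=\kappa'\ln(4G^3)$, a run of $q$ rounds thus multiplies the scale by at most
\begin{equation}\label{eq:run}
2^{-q}e^{\beta(1+V_I)}.
\end{equation}

Now let step $k$ lie in round $i$. If no earlier round is idle or disturbed, then~\eqref{eq:band}, \eqref{eq:clock} and~\eqref{eq:run} give
\[
\|(x_k,u_k)\|\le4be^\beta\lambda^ke^{\beta V_{[0,k)}}\|x_0\|.
\]
Otherwise let $l<i$ be the last such round, and let $j$ maximize $\|w_j\|$ in it. Then $r_l\le4\|w_j\|/\eta$, so
\[
r_{l+1}\le2(Lbr_l+\|w_j\|)\le(8Lb/\eta+2)\|w_j\|.
\]
Applying~\eqref{eq:run} to rounds $l+1,\dots,i-1$ and using~\eqref{eq:clock} proves~\eqref{eq:exo} with $\kappa_4=4be^\beta(8Lb/\eta+2)$. The last assertion follows by inserting the bound on $V_{[j,k)}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

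Dividing states and inputs by $\epsilon$ preserves $(L,\Gamma,\sigma)$, so assume $\epsilon=1$. Put
\[
\Lambda:=2^{22},\qquad q:=2^{m+12},\qquad\theta:=\delta/128,\qquad t_k:=\delta k/8.
\]
We call $t_k$ the \emph{slow time} of step $k$. One step has slow length $16\theta$.

\emph{Step 1: the plant.} A \emph{tile} is an interval $J=[i\rho,(i+1)\rho]$, with $i\in\mathbb Z$ and dyadic length $\rho\le1$. For each $\rho$, consider the ball in $\R^m$ with center $\frac78\rho e_1$ and radius $\rho/8$. By comparing volumes, a maximal subset with mutual distances at least $15\rho/\Lambda$ has at least $(\Lambda/120)^m\ge3q$ points. Split $3q$ of them into three groups of $q$. The \emph{candidates} of the tile $[i\rho,(i+1)\rho]$ are the points of group $i\bmod3$. Their norms lie in $[3\rho/4,\rho]$.

For a tile $J$ of length $\rho$ and a candidate $v$ of $J$, define
\[
\psi_{J,v}(s,u,k):=\frac s2+30\dist\big(s,[\rho/2,\rho]\big)+\Lambda\|u-v\|+8\dist(t_k,J).
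\]
Independently for each tile, draw a uniform candidate $v_J$, called its \emph{key}. Set
\[
\varphi_k(s,u):=\min\Big\{6s,\ 1,\ \inf_J\psi_{J,v_J}(s,u,k)\Big\},\qquad f_k(x,u):=\varphi_k(\|x\|,u)\,e_1,
\]
and $w_k:=\max\{0,\theta-\varphi_k(\|x_k\|,u_k)\}\,e_1$.

Infima preserve Lipschitz bounds. Hence $f_k$ is Lipschitz with constant $\Lambda+31\le2^{23}$, and $\delta_k\le\delta$. For $0<s\le1$, choose a tile $J\ni t_k$ whose length satisfies $s\in[\rho/2,\rho]$. Then $\varphi_k(s,v_J)=s/2$ and $\|v_J\|\le\min\{2s,1\}$. For $s>1$, the input $0$ gives $\varphi_k\le1$, and $\varphi_k(0,0)=0$. This proves~\eqref{eq:stab} with $\Gamma=4$ and $\sigma=1/2$.

Write $s_k:=\|x_k\|$. For all inputs,
\begin{equation}\label{eq:range}
\theta\le s_k\le1,\qquad s_{k+1}\ge s_k/2,\qquad\|w_k\|\le\theta.
\end{equation}
The zero model satisfies Assumption~\ref{as:model} with zero inputs, and its error is $\epsilon_k=x_{k+1}$. This proves~(a).

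\emph{Step 2: probes.} Say that step $k$ \emph{probes} $(J,v)$ if $\psi_{J,v}(s_k,u_k,k)<6s_k$. Each term of $\psi_{J,v}$ is nonnegative, so this implies
\begin{equation}\label{eq:probe}
\tfrac5{12}\rho<s_k<\tfrac54\rho,\qquad\|u_k-v\|<\frac{7.5\rho}\Lambda,\qquad\dist(t_k,J)<\rho.
\end{equation}
A step probes at most one pair. Indeed, candidates of lengths $\rho>\rho'$ are at least $\rho/4$ apart. Distinct candidates of the same length are at least $15\rho/\Lambda$ apart. Distinct tiles that share a candidate are at least $2\rho$ apart.

Call a step a \emph{hit} if it probes some $(J,v_J)$, and a \emph{miss} otherwise. A miss gives $s_{k+1}=\min\{6s_k,1\}$. A hit gives $s_{k+1}=\max\{\theta,\min\{1,\psi_{J,v_J}(s_k,u_k,k)\}\}$. The trajectory thus depends on the keys only through which probes are hits.

This allows a second way to generate the trajectory. Give the tiles independent \emph{ranks}, uniform on $\{1,\dots,q\}$. For a tile of rank $j$, declare its key to be the $j$th distinct candidate probed in that tile. Condition on the controller's seed and on all earlier outcomes, and consider a tile whose key has not been found and in which $i$ candidates have been excluded. Under both mechanisms, a probe of a new candidate of this tile is a hit with probability $1/(q-i)$. All other outcomes are determined by the past. The two mechanisms therefore give the same law for the trajectory, and we use the second.

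Call a tile \emph{good} if its rank exceeds $2^m$. Tiles are good independently, each with probability $1-2^{-12}$. By~\eqref{eq:probe}, two steps $j$ and $k$ that probe the same tile have $|t_j-t_k|<3\rho<8s_k$ and $s_j>s_k/3$. We obtain the following property.
\begin{enumerate}
\item[(P)] If step $k$ is a hit in a good tile, there are $2^m$ distinct misses $j<k$ with $t_k-t_j<8s_k$ and $s_{j+1}\ge\min\{2s_k,1\}$.
\end{enumerate}

\emph{Step 3: points surrounded by good tiles.} Fix a dyadic $\rho_0\le1$. Call $t^*\in\R$ \emph{exposed} if, for every dyadic $\rho\le\rho_0$, all tiles of length $\rho$ within distance $60\rho$ of $t^*$ are good.

For each $i\ge1$, build a binary tree with root $[256i\rho_0,(256i+1)\rho_0]$. The children of a node of length $\rho$ are its leftmost and rightmost closed subintervals of length $\rho/256$. Call a node of length $\rho$ \emph{open} if, for each $\rho'\in\{\rho,\rho/2,\dots,\rho/128\}$, all tiles of length $\rho'$ within distance $60\rho'$ of the node are good. This involves $\sum_{l=0}^7(2^l+122)=1231$ tiles, so a node is open with probability at least $1-1231/4096>2/3$.

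Nodes of different lengths involve tiles of different lengths. Distinct nodes of the same length $\rho$, in the same tree or in different trees, are at least $254\rho$ apart, while the tiles involved in a node lie within $61\rho$ of it. Nodes are therefore open independently.

Let $\pi_h$ be the probability of a downward path of $h$ open nodes starting at a root. Then $\pi_0=1$ and $\pi_{h+1}\ge\frac23\big(1-(1-\pi_h)^2\big)$, so $\pi_h\ge1/2$ for all $h$. With probability at least $1/2$, the tree thus has an infinite open path, and the common point of its nodes is exposed. By the strong law of large numbers, almost surely the indices $i$ whose roots contain an exposed point have lower density at least $1/2$. This holds simultaneously for the countably many $\rho_0$.

\emph{Step 4: each exposed point forces an excursion.} Fix $y\in[\delta,1]$. Let $\rho_0$ be the largest dyadic number not exceeding $\min\{1,5y\}$, so that $y\le\rho_0\le5y$. Put $n_y:=\min\{2^m,\lceil y/\delta\rceil\}$, and let $t^*$ be an exposed point in a root. We claim that at least $n_y$ steps within slow distance $50y$ of $t^*$ have $s_k\ge y$.

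First note that (P) applies to every hit $k$ with
\begin{equation}\label{eq:near}
s_k<2y,\qquad|t_k-t^*|\le41s_k.
\end{equation}
Indeed, by~\eqref{eq:probe} its tile has length $\rho<5y$, hence $\rho\le\rho_0$, and lies within distance $41\cdot\frac54\rho+\rho<60\rho$ of $t^*$. The tile is therefore good.

Choose $k_0$ with $|t_{k_0}-t^*|\le8\theta$. As long as $s_{k_i}<y$, we construct a step $k_{i+1}$, not necessarily later than $k_i$, such that
\begin{equation}\label{eq:climb}
s_{k_{i+1}}\ge\min\{2s_{k_i},1\},\qquad|t_{k_{i+1}}-t_{k_i}|\le16s_{k_i}.
\end{equation}
If $k_i$ is a miss, take $k_{i+1}=k_i+1$ and use $\theta\le s_{k_i}$. Suppose that $k_i$ is a hit. The values $s_{k_0},\dots,s_{k_i}$ are below $1$, so each is at least twice its predecessor. Hence $|t_{k_i}-t^*|\le8\theta+16s_{k_i}\le24s_{k_i}$. Thus~\eqref{eq:near} holds, and we take $k_{i+1}=j+1$ for one of the misses $j$ in~(P). Because the values keep doubling, the construction ends at a step $k'$ with
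\[
s_{k'}\ge y,\qquad|t_{k'}-t^*|\le8\theta+32y.
\]

If $s_k\ge y$ for $k=k',\dots,k'+n_y-1$, the claim holds, since $n_y-1\le y/\delta$. Otherwise there is $k\in[k',k'+n_y-2]$ with $s_k\ge y>s_{k+1}$. This step is a hit, and $s_k<2y$ by~\eqref{eq:range}. Moreover, $|t_k-t^*|\le8\theta+33y\le41s_k$. Property~(P) then gives $2^m\ge n_y$ distinct steps $j+1$ with $s_{j+1}\ge y$. They lie within slow distance $8\theta+33y+16y\le50y$ of $t^*$, which proves the claim.

\emph{Step 5: counting.} Distinct roots are at least $255\rho_0$ apart, so the steps obtained from them are distinct. There is one root every $2048\rho_0/\delta$ steps. By Step~3, the steps with $s_k\ge y$ almost surely have lower density at least
\[
\frac{n_y\delta}{4096\rho_0}\ge\frac1{20480}\min\Big\{1,\frac{2^m\delta}y\Big\}.
\]
This proves~\eqref{eq:lower} for $y\in[\delta,1]$. The case $y<\delta$ follows from the case $y=\delta$, and (b) is proved.

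For (c), run the second mechanism of Step~2 against the deterministic controller, with every rank equal to $q$. In each tile whose key is never declared, choose a candidate that is never probed as the key. This defines a plant of Step~1 that produces the same trajectory. All tiles are good, so Steps~4 and~5 give~\eqref{eq:lower}. By~(P), a hit at step $k$ requires an earlier step within slow distance less than $8s_k$, and hence $s_k>2\theta$. Thus $\varphi_k(s_k,u_k)\ge\theta$ at hits as well as at misses, and $w_k=0$ for all $k$. \qed

\begin{thebibliography}{99}\small

\bibitem{korda} M.~Korda and I.~Mezi\'c. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. \emph{Automatica}, 93:149--160, 2018.

\bibitem{hao} W.~Hao, B.~Huang, W.~Pan, D.~Wu and S.~Mou. Deep Koopman learning of nonlinear time-varying systems. \emph{Automatica}, 159:111372, 2024.

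\bibitem{source} H.~Zhang, Y.~Ren, Z.~Duan, Z.~Sun and G.~Chen. Deep Koopman iterative learning and stability-guaranteed control for unknown nonlinear time-varying systems. arXiv:2601.21230, 2026.

\bibitem{kothare} M.~V. Kothare, V.~Balakrishnan and M.~Morari. Robust constrained model predictive control using linear matrix inequalities. \emph{Automatica}, 32(10):1361--1379, 1996.

\bibitem{schimperna} I.~Schimperna, K.~Worthmann, M.~Schaller, L.~Bold and L.~Magni. Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework. arXiv:2505.05951, 2025.

\bibitem{higuchi} Y.~Higuchi and K.~Sato. Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds. arXiv:2609.34844, 2026.

\bibitem{lazar} M.~Lazar. Adaptive Koopman predictive control without persistent excitation via matrix normal invariant priors. arXiv:2611.20355, 2026.

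\bibitem{miller} D.~E. Miller. Classical pole placement adaptive control revisited: Exponential stabilization. arXiv:1705.01494, 2017.

\bibitem{yu} J.~Yu, V.~Gupta and A.~Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878, 2023.

\bibitem{bartos} M.~Bartos, J.~K\"ohler, F.~D\"orfler and M.~N. Zeilinger. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236, 2025.

\bibitem{iten} K.~Iten, B.~Lee, C.~Li, L.~Treven, A.~Krause and B.~Sukhija. Model-based reinforcement learning for control under time-varying dynamics. arXiv:2604.02260, 2026.

\bibitem{ho} D.~Ho, H.~M. Le, J.~C. Doyle and Y.~Yue. Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055, 2021.

\bibitem{kohler} J.~K\"ohler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

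\bibitem{bhmt} G.~Battistelli, J.~P. Hespanha, E.~Mosca and P.~Tesi. Model-free adaptive switching control of time-varying plants. \emph{IEEE Transactions on Automatic Control}, 58(5), 2013.

\bibitem{bht} G.~Battistelli, J.~P. Hespanha and P.~Tesi. Supervisory control of switched nonlinear systems. \emph{International Journal of Adaptive Control and Signal Processing}, 26(8), 2012.

\bibitem{safonov} M.~G. Safonov and T.-C. Tsao. The unfalsified control concept and learning. \emph{IEEE Transactions on Automatic Control}, 42(6):843--847, 1997.

\bibitem{moore} A.~W. Moore and C.~G. Atkeson. The parti-game algorithm for variable resolution reinforcement learning in multidimensional state-spaces. \emph{Machine Learning}, 21:199--233, 1995.

\bibitem{brockett} R.~W. Brockett and D.~Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Transactions on Automatic Control}, 45(7):1279--1289, 2000.

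\bibitem{xie} L.-L. Xie and L.~Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Transactions on Automatic Control}, 45(12):2203--2217, 2000.

\bibitem{tsakalis} K.~S. Tsakalis. Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. \emph{Kybernetika}, 33(1):17--40, 1997.

\end{thebibliography}
\end{document}
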